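\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Xset}{\mathsf X}
\newcommand{\Zset}{\mathsf Z}
\newcommand{\Bset}{\mathsf B}
\newcommand{\Cset}{\mathsf C}
\newcommand{\NN}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Hyp}[1]{\textup{\textsf{(H#1)}}}
\newcommand{\Hsml}{\Hyp{$_{\mathsf{sml}}$}}
\newcommand{\Hdft}{\Hyp{$_{\mathsf{dft}}$}}

\title{A Lyapunov Function for the Importance Markov Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Importance Markov chain of Andral, Douc, Marival and Robert samples from a target distribution by deleting or repeating the states of an instrumental Markov chain. Their main theorem states that the resulting extended chain is geometrically ergodic. We give a short proof of this theorem by writing down a Lyapunov function for the extended kernel. Checking its drift takes one pointwise inequality, which replaces the path expansions and return-time estimates of the original proof. The argument needs only one small set and gives convergence in a weighted total variation norm.
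\end{abstract}

\section{Introduction}

Importance sampling corrects a sample from an \textit{instrumental} distribution $\tilde\pi$ by weighting its points, so that averages approximate integrals under a \textit{target} distribution $\pi$. When the weights are random integers, they can be read as numbers of copies, and the output is an unweighted sequence. This idea underlies the self-regenerative chains of \cite{SZ} and the semi-Markov construction of \cite{MI}.

The Importance Markov chain \cite{ADMR} applies it to a Markov chain with kernel $Q$. The current point and the number of its remaining copies form a new Markov chain, with kernel $P$. Besides a law of large numbers and a central limit theorem, the authors establish what they call their main theorem \cite[Section~4.7]{ADMR}: if $Q$ satisfies drift and minorization conditions and the number of copies has a bounded exponential moment, then $P$ is geometrically ergodic. That theorem is the subject of this note.

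The difficulty is that one step of $P$ may use arbitrarily many steps of $Q$, and the deleted points may lie in the set where $Q$ has no drift. In \cite{ADMR}, return times of $P$ are first compared with those of the chain of accepted points. The tails of the latter are expanded over all possible acceptance times, and the paths are split according to how often they visit the small set. That set is then enlarged to make the resulting series small enough. Accessibility is proved separately, and a textbook ergodicity criterion concludes.

We keep only the last step, in its drift form. Adding a large constant to the drift function of $Q$ preserves the drift outside the small set. On the small set, it makes the relative growth of the function so slight that the chance of acceptance outweighs it. A Lyapunov function for $P$ can then be written down directly.

We know of no other proof for a general kernel $Q$. For independent proposals and a specific replication rule, \cite{BDR} obtains geometric ergodicity under an exponential moment condition that allows unbounded weights. Continuous-time analogues are studied in \cite{BV}, and general drift criteria along stopping times in \cite{ZYL}. Our tools are classical. Comparison with supersolutions and exponential functions of a residual time are standard (see, e.g., \cite{MT}), and balancing a Lyapunov function against a constant is the device of \cite{HM}. What we contribute is their combination in Lemma~\ref{lem:drift}.

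We proceed in three stages.
\begin{enumerate}
\item Section~\ref{sec:imc} defines $P$, records its first-step equation and deduces its invariant measure.
\item Section~\ref{sec:geo} proves a minorization and a drift inequality for $P$. The main theorem then follows from Harris' theorem.
\item Appendix~\ref{sec:app} recalls a standard proof of Harris' theorem, so that no result of \cite{ADMR} and no ergodic theorem is used without proof.
\end{enumerate}

\section{Notations}

Let $(\Xset,\mathcal X)$ be a measurable space, $\NN_0=\{0,1,\dots\}$ and $\Zset=\Xset\times\NN_0$. All sets and functions are measurable, and $0\cdot\infty=0$. For a kernel $Q$ and a measure $\mu$, we write $Qf(x)=\int Q(x,\mathrm dy)f(y)$ and $\mu(f)=\int f\,\mathrm d\mu$. For a signed measure $\mu$ and a function $f\geq1$, we set $\|\mu\|_f=|\mu|(f)$. When finite, this equals $\sup_{|g|\leq f}|\mu(g)|$. With either usual normalization of the total variation distance, $d_{TV}(\mu,\mu')\leq\|\mu-\mu'\|_f$.

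\section{The Importance Markov chain}\label{sec:imc}

\subsection{The extended kernel}

Let $\pi\ll\tilde\pi$ be probability measures on $\Xset$, let $\kappa>0$, and let $\varrho_\kappa:\Xset\to[0,\infty)$ be a version of $\kappa\,\mathrm d\pi/\mathrm d\tilde\pi$. We are given a Markov kernel $Q$ on $\Xset$ and a Markov kernel $\tilde R$ from $\Xset$ to $\NN_0$. The basic assumptions are:
\begin{description}
\item[\Hyp{1}] $\tilde\pi Q=\tilde\pi$.
\item[\Hyp{2}] $\sum_{\ell\geq0}\ell\,\tilde R(x,\ell)=\varrho_\kappa(x)$ for every $x\in\Xset$.
\end{description}
The algorithm runs a chain $(\tilde X_k)$ with kernel $Q$ and outputs each $\tilde X_k$ a number of times drawn from $\tilde R(\tilde X_k,\cdot)$. The extended kernel on $\Zset$ is defined \cite[Equation~(9)]{ADMR}, for $h\geq0$, by
\begin{align*}
Ph(x,n)&=h(x,n-1),\qquad n\geq1,\\
Ph(x,0)&=\sum_{k,\ell\geq1}\EE^Q_x\Big[h(\tilde X_k,\ell-1)\,\tilde R(\tilde X_k,\ell)\prod_{i=1}^{k-1}\tilde R(\tilde X_i,0)\Big].
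\end{align*}
Introduce the deletion probability $r$ and two positive operators $A$ and $T$:
\[
r(x)=\tilde R(x,0),\qquad Ah(x)=\sum_{\ell\geq1}\tilde R(x,\ell)\,h(x,\ell-1),\qquad Tf=Q(rf).
\]
By the Markov property, the second line of the definition reads
\begin{equation}\label{eq:series}
Ph(\cdot,0)=\sum_{j\geq0}T^jQAh.
\end{equation}

\begin{lemma}\label{lem:step}
Let $h\geq0$ and $u=Ph(\cdot,0)$. Then $u=Q(Ah+ru)$. Moreover, if $f\geq0$ satisfies $Ah+r\,Qf\leq f$, then $u\leq Qf$.
\end{lemma}

\begin{proof}
The partial sums of \eqref{eq:series} satisfy $u_0=0$ and $u_{k+1}=Q(Ah+ru_k)$, and they increase to $u$. This gives the equation. If $u_k\leq Qf$, then $u_{k+1}\leq Q(Ah+r\,Qf)\leq Qf$, so the bound follows by induction.
\end{proof}

Since $A\one=1-r$, the choice $h=\one$, $f=\one$ shows that $P\one\leq\one$. Equality will be part of Lemma~\ref{lem:drift}.

\subsection{Invariant probability measure}

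Define a measure $\bar\pi$ on $\Zset$ by
\[
\bar\pi(h)=\kappa^{-1}\int_\Xset\tilde\pi(\mathrm dx)\sum_{\ell\geq1}\tilde R(x,\ell)\sum_{n=0}^{\ell-1}h(x,n).
\]
The next statement is \cite[Proposition~3]{ADMR}, and the proof condenses the computation given there.

\begin{proposition}\label{prop:inv}
Under \Hyp{1} and \Hyp{2}, $\bar\pi$ is a probability measure with first marginal $\pi$, and $\bar\pi P=\bar\pi$.
\end{proposition}

\begin{proof}
By \Hyp{2}, the first marginal is $\kappa^{-1}\varrho_\kappa\tilde\pi=\pi$. Let $h\geq0$ be bounded, so that $u=Ph(\cdot,0)$ is bounded too. The sum $\sum_{n=0}^{\ell-1}(Ph-h)(x,n)$ telescopes to $u(x)-h(x,\ell-1)$. Hence
\[
\kappa\,\bar\pi(Ph-h)=\tilde\pi\big((1-r)u-Ah\big)=\tilde\pi(u)-\tilde\pi(Ah+ru),
\]
which vanishes by Lemma~\ref{lem:step} and \Hyp{1}.
\end{proof}

\section{Geometric ergodicity}\label{sec:geo}

Fix $\eta_0\in(0,1)$ and set
\[
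\Cset=\{x\in\Xset:\ r(x)\leq1-\eta_0\},\qquad \Bset=\Cset\times\{0\}.
\]
This $\Cset$ is the set $\Cset_{\eta_0}$ of \cite{ADMR}.

\subsection{Minorization}

The following assumption is made in \cite{ADMR} at every level in $(0,1)$. We need it only at the level $\eta_0$.
\begin{description}
\item[\Hsml] There are $\varepsilon>0$ and a probability measure $\nu$ such that $Q(x,\cdot)\geq\varepsilon\nu$ for all $x\in\Cset$, and $\nu(\Cset\cap\{\tilde R(\cdot,1)>0\})>0$.
\end{description}

\begin{lemma}\label{lem:small}
Under \Hsml, there is a measure $\mu$ on $\Zset$ with $\mu(\Bset)>0$ and $P(z,\cdot)\geq\mu$ for all $z\in\Bset$.
\end{lemma}

\begin{proof}
As in \cite[Lemma~2]{ADMR}, keep the first term of \eqref{eq:series}. For $x\in\Cset$ and $h\geq0$, we get $Ph(x,0)\geq QAh(x)\geq\varepsilon\nu(Ah)=:\mu(h)$. Finally, $\mu(\Bset)=\varepsilon\int_\Cset\tilde R(x,1)\,\nu(\mathrm dx)>0$.
\end{proof}

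\subsection{Drift}

The two remaining assumptions are those of \cite{ADMR}.
\begin{description}
\item[\Hyp{3}] For some $\beta_0>1$, $M_0:=\sup_{x\in\Xset}\sum_{\ell\geq0}\beta_0^\ell\,\tilde R(x,\ell)<\infty$.
\item[\Hdft] There are $\lambda\in(0,1)$ and $V:\Xset\to[1,\infty)$ such that $QV\leq\lambda V$ outside $\Cset$, while $V$ and $QV/V$ are bounded on $\Cset$.
\end{description}
Let $b\geq2$ bound both $V$ and $QV$ on $\Cset$, and put
\[
L=\frac{b+2}{\eta_0},\qquad U=V+L,\qquad\theta=\frac{\lambda+L}{1+L}\in(\tfrac12,1).
\]
Choose $s\in(0,1)$ with $M_0^s\leq1/\theta$, and let $\beta=\beta_0^s>1$. By Jensen's inequality,
\begin{equation}\label{eq:m}
m(x):=\sum_{\ell\geq0}\beta^\ell\,\tilde R(x,\ell)\leq1/\theta\leq2,\qquad x\in\Xset.
\end{equation}
Our Lyapunov function is
\begin{equation}\label{eq:W}
W(x,n)=\beta^nw(x),\qquad
w(x)=\begin{cases}1,&x\in\Cset,\\ \theta U(x),&x\notin\Cset.\end{cases}
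\end{equation}
Since $\theta U\geq\lambda+L$, we have $W\geq1$. Also, $V/b\leq w\leq(1+L)V$.

\begin{lemma}\label{lem:drift}
Under \Hyp{3} and \Hdft, the kernel $P$ is Markov, and
\[
PW\leq\beta^{-1}W\ \text{ outside }\Bset,\qquad PW\leq\beta^{-1}(b+L)\ \text{ on }\Bset.
\]
\end{lemma}

\begin{proof}
The function $v\mapsto(\lambda v+L)/(v+L)$ is decreasing and equals $\theta$ at $v=1$. Together with the choice of $L$, this gives
\begin{align}
QU&\leq\lambda V+L\leq\theta U&&\text{outside }\Cset,\label{eq:out}\\
2+r\,QU&\leq2+(1-\eta_0)(b+L)\leq L\leq\theta U&&\text{on }\Cset.\label{eq:in}
\end{align}
By the definition of $A$, we have $\beta AW=(m-r)w$. Therefore \eqref{eq:m}, \eqref{eq:out} and \eqref{eq:in} yield
\begin{equation}\label{eq:key}
\beta AW+r\,QU\leq
\begin{cases}
2+r\,QU\leq U&\text{on }\Cset,\\
(m-r)\theta U+r\theta U=m\theta U\leq U&\text{outside }\Cset.
\end{cases}
\end{equation}
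Lemma~\ref{lem:step}, with $h=\beta W$ and $f=U$, now gives $\beta PW(x,0)\leq QU(x)$. The right-hand side is at most $b+L$ if $x\in\Cset$, and at most $\theta U(x)=W(x,0)$ otherwise. For $n\geq1$, we have $\beta PW(x,n)=W(x,n)$. This proves both inequalities.

It remains to see that $P$ loses no mass. By \eqref{eq:out} and \eqref{eq:in}, $r\,QU\leq\theta U$ everywhere, so $T(QU)\leq\theta\,QU$. As $1\leq QU<\infty$, we get $T^k\one\leq\theta^kQU\to0$. Since $QA\one=\one-T\one$, the series \eqref{eq:series} for $h=\one$ telescopes to $\one$.
\end{proof}

\subsection{The main theorem}

Lemmas~\ref{lem:small} and~\ref{lem:drift} supply the hypotheses of the usual drift criterion for general Markov chains; see \cite[Chapters~15--16]{MT} or, in the form below, \cite[Theorem~1.1]{Bax}.

\begin{theorem}[Harris' theorem]\label{thm:harris}
Let $P$ be a Markov kernel on a measurable space $\Zset$, with an invariant probability measure $\bar\pi$. Suppose that a set $\Bset$, a measure $\mu$ with $\mu(\Bset)>0$, a function $W:\Zset\to[1,\infty)$ and constants $\beta>1$, $K<\infty$ satisfy
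\[
PW(z)\leq\beta^{-1}W(z)\ \text{ for }z\notin\Bset,\qquad
PW(z)\leq K\ \text{ and }\ P(z,\cdot)\geq\mu\ \text{ for }z\in\Bset.
\]
Then $\bar\pi$ is the only invariant probability measure, and there are $M<\infty$ and $\gamma\in(0,1)$ such that $\|P^k(z,\cdot)-\bar\pi\|_W\leq M\gamma^kW(z)$ for all $z\in\Zset$ and $k\geq0$.
\end{theorem}

\begin{proof}
A proof is recalled in Appendix~\ref{sec:app}.
\end{proof}

\begin{theorem}\label{thm:main}
Assume \Hyp{1}, \Hyp{2} and \Hyp{3}, and assume that \Hsml{} and \Hdft{} hold for some $\eta_0\in(0,1)$. Then $\bar\pi$ is the unique invariant probability measure of $P$. Moreover, there are $\delta,\beta>1$ and $\zeta<\infty$ such that, with $V_\beta(x,n)=\beta^nV(x)$, every probability measure $\xi$ on $\Xset\times\NN_0$ satisfies
\[
\sum_{k\geq1}\delta^k\,d_{TV}(\xi P^k,\bar\pi)
\leq\sum_{k\geq1}\delta^k\,\|\xi P^k-\bar\pi\|_{V_\beta}
\leq\zeta\int\beta^nV(x)\,\xi(\mathrm dx\,\mathrm dn).
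\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:inv} and Lemmas~\ref{lem:small} and~\ref{lem:drift}, Theorem~\ref{thm:harris} applies to the function $W$ of \eqref{eq:W}. This gives uniqueness. Integrating its bound against $\xi$ and using $V_\beta/b\leq W\leq(1+L)V_\beta$, we obtain
\[
\|\xi P^k-\bar\pi\|_{V_\beta}\leq b(1+L)M\gamma^k\,\xi(V_\beta).
\]
Take any $\delta\in(1,1/\gamma)$, multiply by $\delta^k$ and sum over $k$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains the main theorem of \cite{ADMR}, where $\beta$ is called $\beta_r$. Harris' theorem plays the part that \cite[Theorem~11.4.2]{DMPS} plays there, and the saving does not come from this substitution. Indeed, let $(Z_k)$ have kernel $P$, and let $\tau$ and $\sigma$ be the first times $k\geq0$ and $k\geq1$, respectively, at which $Z_k\in\Bset$. By Lemma~\ref{lem:drift}, $\beta^{k\wedge\tau}W(Z_{k\wedge\tau})$ is a supermartingale. Hence $\EE_z[\beta^\tau]\leq W(z)$, and
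\[
\EE_z[\beta^\sigma]\leq\beta PW(z)\leq(b+L)V_\beta(z).
\]
This implies the return-time estimate \cite[Lemma~4]{ADMR}, which is the long step of the original proof.
\end{remark}

\begin{remark}
We never condition on a point being accepted, and this also avoids a gap. The argument in \cite[Appendix~A.4.2]{ADMR} uses an exponential moment, bounded in $x$, of the number of copies \textit{given that it is positive}. The hypotheses do not provide such a bound. For example, take $\Xset=\{1,2,\dots\}$, $\tilde\pi(j)=2^{-j}$, $\pi(j)\propto j4^{-j}$, $Q(j,\cdot)=\tilde\pi$ and
\[
\tilde R(j,0)=1-2^{1-j},\qquad\tilde R(j,j)=2^{1-j}.
\]
All the hypotheses hold, with $\kappa=8/9$, $\beta_0=2$, $\eta_0=\lambda=3/4$, $V=2-\one_{\{1\}}$, and $\nu=\tilde\pi$ at every level. Yet an accepted point $j$ has exactly $j$ copies. Our proof uses only the unconditional bound \eqref{eq:m}, so the theorem holds as stated in \cite{ADMR}.
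\end{remark}

\section{Conclusion}

Geometric ergodicity of the Importance Markov chain comes down to inequality \eqref{eq:key}, which involves a single step of the instrumental chain. Outside the small set, the drift of $Q$ pays for the repetitions. On the small set, the probability of acceptance pays for the lack of drift. The constants in Lemmas~\ref{lem:small} and~\ref{lem:drift} are explicit, so the convergence rate can be bounded in terms of the data in the hypotheses.

\appendix

\section{Postponed proof: Harris' theorem}\label{sec:app}

This appendix is independent of the Importance Markov chain and contains nothing new. It applies the contraction argument of Hairer and Mattingly \cite{HM} to a power of $P$.

\begin{proof}[Proof of Theorem~\ref{thm:harris}]
The set $\Bset$ is nonempty, so $K\geq1$ and $\mu(\Zset)\leq1$. With $c=K/(1-\beta^{-1})$, iterating $PW\leq\beta^{-1}W+K$ gives
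\begin{equation}\label{eq:iter}
P^kW\leq\beta^{-k}W+c.
\end{equation}
Any invariant probability measure $\pi'$ thus satisfies $\pi'(W\wedge t)\leq\pi'((\beta^{-k}W+c)\wedge t)$. Letting $k\to\infty$ and then $t\to\infty$ shows that $\pi'(W)\leq c$.

\medskip\noindent\textit{Minorization on a level set.}
Fix an integer $p$ with $\beta^p\geq16c$. Let $(Z_k)$ have kernel $P$ and let $\tau=\inf\{k\geq0:Z_k\in\Bset\}$. Applying the drift inequality $p$ times,
\[
\PP_z(\tau\geq p)\leq\EE_z\big[W(Z_p)\one_{\{\tau\geq p\}}\big]\leq\beta^{-p}W(z).
\]
For $z\in\Bset$ and $j\geq1$, induction gives $P^j(z,\cdot)\geq\mu(\Bset)^{j-1}\mu$. Decomposing over the values $\tau<p$, we obtain
\[
P^p(z,\cdot)\geq\mu':=\tfrac12\,\mu(\Bset)^{p-1}\mu\qquad\text{whenever }W(z)\leq8c.
\]

\noindent\textit{Contraction.}
Put $\alpha=\mu'(\Zset)\in(0,\frac12]$, $D=4c/\alpha$ and $\gamma_0=(D+6c)/(D+8c)$. Let $\mathcal G$ be the set of real functions $g$ such that
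\[
|g(z)-g(z')|\leq D+W(z)+W(z')\qquad\text{for all }z,z'.
\]
We claim that $P^p\mathcal G\subset\gamma_0\mathcal G$. Let $g\in\mathcal G$. If two measures $\nu_1,\nu_2$ have the same mass $a>0$ and integrate $W$, then integration against $a^{-1}\nu_1\otimes\nu_2$ gives
\begin{equation}\label{eq:couple}
|\nu_1(g)-\nu_2(g)|\leq aD+\nu_1(W)+\nu_2(W).
\end{equation}
Fix $z,z'$, and write $t=W(z)+W(z')$ and $\Delta=|P^pg(z)-P^pg(z')|$. By \eqref{eq:iter}, we have $P^pW(z)+P^pW(z')\leq t/2+2c$.
\begin{itemize}
\item If $t>8c$, apply \eqref{eq:couple} to $P^p(z,\cdot)$ and $P^p(z',\cdot)$:
\[
\Delta\leq D+t/2+2c\leq D+3t/4\leq\gamma_0(D+t).
\]
\item If $t\leq8c$, apply it to $P^p(z,\cdot)-\mu'$ and $P^p(z',\cdot)-\mu'$:
\[
\Delta\leq(1-\alpha)D+t/2+2c=D-2c+t/2\leq\gamma_0(D+t).
\]
\end{itemize}
This proves the claim.

\medskip\noindent\textit{Convergence.}
Let $|g|\leq W$. By \eqref{eq:iter} and $D\geq2c$, we have $P^jg\in\mathcal G$ for every $j\geq0$. Hence $P^kg\in\gamma_0^{\lfloor k/p\rfloor}\mathcal G$. Integrating over $z'$ against any invariant probability measure $\pi'$ gives
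\[
|P^kg(z)-\pi'(g)|\leq\gamma_0^{\lfloor k/p\rfloor}(D+c+1)\,W(z).
\]
Since this also holds for $\bar\pi$, we get $\pi'=\bar\pi$. The stated bound follows with $\gamma=\gamma_0^{1/p}$ and $M=(D+c+1)/\gamma_0$.
\end{proof}

\end{document}
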